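# A Short Convergence Proof for Training with a Negative Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval models can be trained by sampling negatives from a cache of stale document embeddings. Lindgren, Reddi, Guo and Kumar (2021) give a convergence guarantee for this method, both for a cache of all documents and for a smaller streaming cache. We give a shorter, self-contained proof. Staleness is handled by one comparison of odds, and the long calculation of the sampling bias is replaced by one identity, used twice. The original streaming argument treats the cache as independent of the current parameters, and we show that the statement is false without some such hypothesis. We prove the stated rate under that independence. We also prove it without independence, provided that the smoothness assumption covers the cache loss.

## 1 Introduction

The softmax cross-entropy of a retrieval model involves every document in the corpus, so its gradient is expensive to compute. Lindgren et al. [1] keep $c$ document embeddings in a cache and renew a fraction $\rho$ of them per step. Their main result bounds the average squared gradient after $T$ steps by

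$$O\left(\frac1{\sqrt T}+\frac1{c^2}+\frac1T\Big(\frac1\rho-1\Big)^2\right).\tag{1}$$

This is their Theorem 5. When every document is cached, the middle term is absent, which is their Theorem 3.

Most of their proof goes into the $O(1/c)$ bias of a sampled softmax gradient. That gradient is a ratio, and they estimate expected reciprocals of its denominator from both sides. This takes an inverse-moment lemma, a lower bound on the denominator, leave-one-out sums, and separate calculations for the positive and the negatives. We use none of these. A ratio $\hat\mu=U/V$ satisfies $\hat\mu=U+(1-V)\hat\mu$, and since $\hat\mu$ is bounded, the right side can be estimated directly.

**Main Contributions:**

- We prove the full-cache theorem under the original assumptions, with a smaller staleness bias. We also restore a necessary dependence on the temperature (Theorem 3).
- We bound the bias and the variance of the sampled gradient in a few lines, with explicit constants (Lemma 4). This is the main simplification. Under the independence used in [1], the rate (1) follows at once (Theorem 5(i)).
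- A document that stays in the cache has already influenced the parameters, so that independence generally fails. We prove (1) without it for smooth cache losses (Theorem 5(ii)). We also show that the assumptions printed in [1] do not suffice (Proposition 6).

Sections 6–8 replace the entire appendix of [1]. Sections 9 and 10 treat the dependence, which [1] does not address.

## 2 Background

### 2.1 Dual Encoders

There are $m$ documents $z_j$ and $n$ training pairs $(q_i,y_i)$, where $y_i\in[m]$ indexes the positive document. Two encoders define differentiable scores $s_{ij}(\theta)=\phi_Q(q_i;\theta)\cdot\phi_D(z_j;\theta)$. We write $|\cdot|$ for the Euclidean norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for random $X$.

### 2.2 Cross-Entropy Loss with a Cache

Let $C$ be a list of $c$ document indices, possibly with repetitions. At inverse temperature $\beta>0$, the cache loss is

$$f_{i,C}=-\beta s_{iy_i}+\log\Big(e^{\beta s_{iy_i}}+\frac mc\sum_{j\in C,\ j\ne y_i}e^{\beta s_{ij}}\Big).\tag{2}$$

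The list $C=(1,\dots,m)$ gives the exact cross-entropy $f_i$. Let $f_C$ and $f$ be the averages over $i$. In the notation of [1], $f=\mathcal L_{\rm CE}$ and $c=\alpha m$.

We call the terms inside the logarithm the *candidates*, and their logarithms the *logits*. Differentiating (2) gives the following.

**Fact 1.** *If $\pi$ is the softmax distribution on the candidates, then $\nabla f_{i,C}=\beta\,\mathbb E_{J\sim\pi}[\nabla s_{iJ}-\nabla s_{iy_i}]$.*

### 2.3 Related Work

The algorithms, the rates, and the separation of staleness from sampling error are due to [1]. Their sampling calculation adapts that of Rawat et al. [2]. Monath et al. later studied other ways to handle stale embeddings, using dynamic indexes [3] and corrector networks [4].

The closest argument to our Lemma 4 is that of Agapiou et al. [5, Theorem 2.1] for self-normalized importance sampling. Our variance estimate is essentially theirs. Their bias estimate splits into cases according to whether the denominator is small. We avoid the split by writing the bias of a ratio as a covariance with its denominator, an idea of Hartley and Ross [6].

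The other tools are also known. The softmax inequality in Section 6 follows from the sharp comparison of total variation with the Hilbert metric by Cohen and Fausti [7]. The descent step is standard for biased SGD [8]. Conditioning on an earlier iterate is standard for SGD with Markovian samples [9, 10]. We prove everything that we use.

## 3 Full Document Cache

Throughout, $\rho\in(0,1]$ and $\rho c$ is an integer. The first algorithm of [1] uses $c=m$ and $C_t=(1,\dots,m)$.

> **Algorithm 1.** Fill the cache with embeddings computed at $\theta_0$. At step $t$:
>
> 1. Draw $i$ uniformly. Form the softmax $\tilde\pi$ on the candidates, using current embeddings for the query and the positive, and cached embeddings for the negatives.
> 2. Draw $J\sim\tilde\pi$ by Gumbel-Max sampling. Put $g_t=\beta(\nabla s_{iJ}-\nabla s_{iy_i})(\theta_t)$.
> 3. Set $\theta_{t+1}=\theta_t-\eta g_t$.
> 4. Store the positive's embedding from step 1. Recompute the $\rho c$ oldest embeddings at $\theta_{t+1}$.

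### 3.1 Theoretical Results

The hypotheses are those of [1].

**Assumption 1.** *The embeddings are $L$-Lipschitz in $\theta$ and have norm at most $1$. The scores satisfy $|\nabla s_{ij}|\le M$.*

**Assumption 2.** *Each $\nabla f_i$ is $S$-Lipschitz.*

Put

$$G=2\beta M,\qquad k=\lceil1/\rho\rceil-1,\qquad \Delta=f(\theta_0)-\inf f,\qquad \Psi_T=\frac1T\sum_{t=0}^T\mathbb E|\nabla f(\theta_t)|^2.$$

Then $|g_t|\le G$ and $k\le c$. Also $\Delta\le4\beta$, because $|f-\log m|\le2\beta$. We exclude the trivial case $\Delta=0$.

Let $\bar g_t$ be the expectation of $g_t$ given everything before step $t$, including the current cache. The next lemma covers both this algorithm and the streaming algorithm of Section 4.

**Lemma 2.** *Under Assumption 1, $|\bar g_t-\nabla f_{C_t}(\theta_t)|\le b$, where $b=2\eta\beta^3LM^2k$.*

**Theorem 3.** *Under Assumptions 1 and 2, for all $\eta>0$ and $T\ge1$, Algorithm 1 satisfies*

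$$\Psi_T\le\frac43\left[\frac\Delta{\eta T}+\frac{T+1}T\big(2\eta\beta^2SM^2+b^2\big)\right].$$

*In particular, for $\eta=\frac1M\sqrt{\Delta/(2ST)}$ and $T\ge9$,*

$$\Psi_T\le4\max(1,\beta^2)\,M\sqrt{\frac{S\Delta}T}+\frac{3\beta^6L^2M^2\Delta}{ST}\,k^2.\tag{3}$$

### 3.2 Discussion of the Constants

The bound printed in [1] has $4(1/\rho-1)^2$ in place of $3k^2$. Its proof does not round $1/\rho$. We have $3k^2\le4(1/\rho-1)^2$ whenever $1/\rho$ is an integer or is at least $8$. In every case $k^2\le2(1/\rho-1)^2+2$, so rounding never affects the rate. The condition $T\ge9$ likewise affects only the numerical constants.

The printed bound also omits $\max(1,\beta^2)$. Its proof uses $|g_t|\le2M$, which the assumptions give for $\beta\le1$. Some dependence on $\beta$ is necessary. Take $\rho=1$ and replace $(\phi_Q,\beta,M)$ by $(\phi_Q/\lambda,\lambda\beta,M/\lambda)$, which preserves the loss and the assumptions for $\lambda\ge1$. As $\lambda\to\infty$ the printed bound tends to zero, while $\Psi_T\ge|\nabla f(\theta_0)|^2/T$.

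## 4 Streaming Cache

The second algorithm of [1] keeps a queue of random documents. Let $D_1,D_2,\dots$ be independent and uniform on $[m]$.

> **Algorithm 2.** Run Algorithm 1 with two changes.
>
> - Use the list $C_t=(D_{t\rho c+1},\dots,D_{t\rho c+c})$. Step 4 now discards the $\rho c$ earliest arrivals and embeds $\rho c$ new documents at $\theta_{t+1}$.
> - In step 2, condition on $J\ne y_i$ and multiply $g_t$ by $1-\tilde\pi(y_i)$. If the cache holds no negative, set $g_t=0$.

The second change preserves the conditional mean of $g_t$ and the bound $|g_t|\le G$. We first bound the sampling error at a fixed parameter.

**Lemma 4.** *Suppose Assumption 1 holds. Fix $\theta$ and $i$, and let $C$ consist of $c$ independent uniform indices. Then $e=\nabla f_{i,C}(\theta)-\nabla f_i(\theta)$ satisfies*

$$\|e\|\le\frac{2G\exp(\beta)}{\sqrt c},\qquad|\mathbb Ee|\le\frac{2G\exp(2\beta)}c.$$

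*The same bounds hold for $\nabla f_C(\theta)-\nabla f(\theta)$.*

In [1], the bias bound is applied conditionally on $\theta_t$, as though $C_t$ were independent of $\theta_t$. This is correct for $\rho=1$. For $\rho<1$, part of $C_t$ was used to compute $\theta_t$. To cover that case, we extend Assumption 2 to the loss whose gradient the algorithm estimates.

**Assumption 3.** *Each $\nabla f_{i,C}$ is $S$-Lipschitz.*

For example, suppose the score gradients are $H$-Lipschitz. Then Fact 1 and inequality (4) below give Assumptions 2 and 3 with $S=2\beta H+\beta^2M^2$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 2 with $\eta=\kappa\sqrt{\Delta/T}$, where $\kappa>0$ depends only on $S,L,M,\beta$; this includes the step size of Theorem 3. Suppose also that either*

*(i) $C_t$ is independent of $\theta_t$ for every $t$, or*

*(ii) Assumption 3 holds.*

*Then, with an implied constant depending only on $S,L,M,\beta$,*

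$$\Psi_T=O\left(\frac1{\sqrt T}+\frac1{c^2}+\frac1T\Big(\frac1\rho-1\Big)^2\right).$$

One cannot drop both alternatives.

**Proposition 6.** *For every integer $c\ge4$, there is an instance satisfying Assumptions 1 and 2 with $\beta=1$, $S=2$ and $L=M=18$ that has the following property. With $\rho=1/c$, $T=c^4$ and the step size of Theorem 3, Algorithm 2 has $\Psi_T\ge1/(512c)$.*

For these parameters, (1) would give $\Psi_T=O(1/c^2)$.

## 5 Conclusion

The negative-cache rates follow from an odds comparison, a ratio identity and the usual descent step. The ratio identity also gives a variance bound. For smooth cache losses, that bound shows that reusing documents over many steps leaves the rate unchanged.

## References

[1] E. M. Lindgren, S. Reddi, R. Guo, S. Kumar. Efficient training of retrieval models using negative cache. *NeurIPS*, 2021.

[2] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, S. Kumar. Sampled softmax with random Fourier features. *NeurIPS*, 2019.

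[3] N. Monath, M. Zaheer, K. Allen, A. McCallum. Improving dual-encoder training through dynamic indexes for negative mining. *AISTATS*, 2023.

[4] N. Monath, W. Grathwohl, M. Boratko, R. Fergus, A. McCallum, M. Zaheer. A fresh take on stale embeddings: Improving dense retriever training with corrector networks. *ICML*, 2024.

[5] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science* 32, 2017.

[6] H. O. Hartley, A. Ross. Unbiased ratio estimators. *Nature* 174:270–271, 1954.

[7] S. N. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

[8] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[9] T. Sun, Y. Sun, W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018.

[10] M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

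# Appendix

## 6 Proof of Lemma 2

An embedding that survives $r$ refreshes has been passed over in favor of $r\rho c$ distinct other slots. Hence $r\rho c<c$, so $r\le k$. Each step moves $\theta$ by at most $\eta G$, so the cached and current logits differ by at most $\epsilon=\beta L\eta Gk$.

The log-odds of any nonempty proper set of candidates therefore differ by at most $2\epsilon$ between $\pi$ and $\tilde\pi$. The logistic function is $\frac14$-Lipschitz, so the two probabilities of that set differ by at most $\epsilon/2$. Thus

$$\sum_J|\pi(J)-\tilde\pi(J)|\le\epsilon.\tag{4}$$

By Fact 1, the bias for each $i$ is at most $\beta M\epsilon=b$. Now average over $i$. ∎

## 7 Proof of Theorem 3

Write $a_t=\nabla f(\theta_t)$, and run one extra step for the analysis. Smoothness gives

$$\eta\,\mathbb E[a_t\cdot g_t]\le\mathbb Ef(\theta_t)-\mathbb Ef(\theta_{t+1})+\tfrac12\eta^2SG^2.$$

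Suppose that for every $t$,

$$\mathbb E[a_t\cdot g_t]\ge\|a_t\|^2-B\|a_t\|-R.\tag{5}$$

Use $B\|a_t\|\le\frac14\|a_t\|^2+B^2$ and sum over $0\le t\le T$. For either algorithm, this gives

$$\Psi_T\le\frac43\left[\frac\Delta{\eta T}+\frac{T+1}T\Big(\frac{\eta SG^2}2+B^2+R\Big)\right].\tag{6}$$

For the full cache, $f_{C_t}=f$. Lemma 2 then gives (5) with $B=b$ and $R=0$, which proves the first claim.

At the stated step size, the coefficient of $M\sqrt{S\Delta/T}$ is $\frac{4\sqrt2}3\big(1+\frac{T+1}T\beta^2\big)$. The coefficient of $\beta^6L^2M^2\Delta k^2/(ST)$ is $\frac83\cdot\frac{T+1}T$. For $T\ge9$ these are at most $4\max(1,\beta^2)$ and $3$. ∎

## 8 Proof of Lemma 4 and Theorem 5(i)

*Proof of Lemma 4.* Let $y=y_i$, and let $p$ be the exact softmax on $[m]$. Put

$$v_j=\beta(\nabla s_{ij}-\nabla s_{iy}),\qquad w_j=mp_j\mathbf 1_{j\ne y},\qquad U=\frac1c\sum_{j\in C}w_jv_j,\qquad V=p_y+\frac1c\sum_{j\in C}w_j.$$

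By Fact 1, $\hat\mu:=\nabla f_{i,C}=U/V$ has norm at most $G$. Also $\mu:=\nabla f_i=\mathbb EU$ and $\mathbb EV=1$.

For uniform $j$, the weight $w_j$ lies in $[0,\exp(2\beta)]$ and has mean at most $1$. Hence $\mathbb Ew_j^2\le\exp(2\beta)$. With $\sigma=\exp(\beta)/\sqrt c$, independence gives $\|V-1\|\le\sigma$ and $\|U-\mu\|\le G\sigma$.

Now use the identity

$$e=\hat\mu-\mu=(U-\mu)+(1-V)\hat\mu.$$

Taking norms gives $\|e\|\le2G\sigma$. Taking expectations, and using $\mathbb E(1-V)=0$, gives

$$|\mathbb Ee|=|\mathbb E[(1-V)e]|\le\sigma\|e\|\le2G\sigma^2.$$

Both bounds pass to the average over $i$ by the triangle inequality. ∎

*Proof of Theorem 5(i).* Condition on $\theta_t$. Lemmas 2 and 4 give (5) with $B=b+2G\exp(2\beta)/c$ and $R=0$. By (6),

$$\Psi_T=O\Big(\frac\Delta{\eta T}+\eta+\eta^2k^2+\frac1{c^2}\Big).\tag{7}$$

Substitute $\eta$, and use $\Delta\le4\beta$ and $k^2\le2(1/\rho-1)^2+2$. ∎

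## 9 Proof of Theorem 5(ii)

Let $\lesssim$ hide constants depending only on $S,L,M,\beta$. Put $\varepsilon=\eta k+1/c$, and write $u'=\max(u-k,0)$ for any time $u$.

Since $(k+1)\rho c\ge c$, none of the draws in $C_u$ was used to compute $\theta_{u'}$. So Lemma 4 applies, conditionally on $\theta_{u'}$, to $e_u=\nabla f_{C_u}(\theta_{u'})-a_{u'}$. Together with Lemma 2 and smoothness, it gives

$$\|e_u\|\lesssim c^{-1/2},\qquad|\mathbb E[e_u\mid\theta_{u'}]|\lesssim\varepsilon,\qquad|\bar g_u-a_u-e_u|\le b+2S\eta Gk\lesssim\varepsilon.\tag{8}$$

Fix $t$ and put $A=\|a_t\|$. For $t'\le u\le t$, smoothness gives $\|a_u\|\lesssim A+\varepsilon$. By (8), $\|\bar g_u\|\lesssim A+\varepsilon+c^{-1/2}$.

The martingale differences $g_u-\bar g_u$ are orthogonal and satisfy $\|g_u-\bar g_u\|\le G$. Using $k\le c$, we get

$$\|\theta_t-\theta_{t'}\|\le\eta G\sqrt k+\eta\sum_{u=t'}^{t-1}\|\bar g_u\|\lesssim\eta\sqrt c+\varepsilon(A+\varepsilon).$$

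The first two bounds in (8) now give

$$|\mathbb E[a_t\cdot e_t]|\le|\mathbb E[a_{t'}\cdot e_t]|+S\|\theta_t-\theta_{t'}\|\,\|e_t\|\lesssim\varepsilon(A+\varepsilon)+\eta.$$

By the last bound in (8), inequality (5) holds with $B\lesssim\varepsilon$ and $R\lesssim\varepsilon^2+\eta$. So (6) gives (7) again, and we conclude as before. ∎

## 10 Proof of Proposition 6

The factor $1-\tilde\pi(y_i)$ lets the next iterate record the contents of the cache. We choose the score gradients at that iterate so that the recorded documents make no progress.

**The loss.** Take $m=c^6$, one training pair with positive $y=m$, and parameters $\theta=(x,u)\in\mathbb R^2$ with $\theta_0=0$. Use scalar embeddings $\phi_Q=1$ and $\phi_D(z_j)=s_j$. Choose $w_1,\dots,w_{m-1}\in[1,2]$ linearly independent over $\mathbb Q$, with sum $W$. Set

$$s_y=\sin x,\qquad s_j=\log(w_j+h_j(\theta))\quad(j<m).$$

We will construct smooth $h_j$ with $\sum_jh_j=0$, $|h_j|\le\frac12$ and $|\nabla h_j|\le9$. For any such choice, $f=\log(1+We^{-\sin x})$, and Assumptions 1 and 2 hold with the stated constants. In particular, the step size is fixed in advance and satisfies $\eta\le c^{-2}$.

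**The reachable points.** We grow a finite tree of points of depth $T$. Each node is labelled by a set of at most $c$ negatives, and the root $0$ has the empty label. Write $w(\cdot)$ for total weight, counted with multiplicity.

At a node $v=(x,u)$ of depth less than $T$ with label $A$, we prescribe $h_j(v)=0$ and $\nabla s_j(v)=(\gamma_j,\delta_j)$ for $j<m$. Take

$$\gamma_j=\cos x\quad(j\in A),\qquad\gamma_j=-\frac{w(A)}{W-w(A)}\cos x\quad(j\notin A).$$

Then $|\gamma_j|\le1$ and $\sum_jw_j\gamma_j=0$.

Suppose the negatives in the cache form a nonempty multiset $N$, and $J\in N$ is sampled. The next point is

$$v-\eta\lambda_N(\gamma_J-\cos x,\ \delta_J),\qquad\lambda_N=\frac{w(N)}{(c/m)e^{\sin x}+w(N)}.$$

Make this point a child of $v$, labelled by the support of $N$.

By rational independence, the positive numbers $\lambda_N$ are distinct. Choose $\delta\in[-1,1]^{m-1}$ in the hyperplane $\sum_jw_j\delta_j=0$ so that all children differ from each other and from all earlier nodes. This is possible because each of the finitely many forbidden coincidences imposes a nontrivial affine condition on at most two coordinates of $\delta$. No such condition holds on the whole hyperplane. At depth $T$, take $\gamma=\delta=0$.

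**The encoders.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. Choose $r\le1/6$ so that the balls of radius $r$ around the nodes are disjoint. Put

$$h_j(\theta)=\sum_v\chi\big(|\theta-v|/r\big)\,w_j\,(\gamma_j(v),\delta_j(v))\cdot(\theta-v).$$

These functions sum to zero and give the prescribed values and gradients. Since $w_j|(\gamma_j,\delta_j)|\le3$, they also satisfy $|h_j|\le\frac12$ and $|\nabla h_j|\le9$.

By induction, every iterate is a node. For $t\ge1$, the label of $\theta_t$ contains every negative in $C_{t-1}$.

**Slow progress.** At a step $t\ge1$, the coordinate $x$ can move only if the single new slot is sampled. The positive lies in the cache with probability at most $c/m\le1/c$. When it does not, the new slot is sampled with probability at most $2/c$. Each move has length at most $2\eta$, so

$$\mathbb E|x_t|\le2c^{-2}(1+3t/c)\le\tfrac12\qquad\text{for }0\le t\le c^3/16.$$

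For these $t$, we have $|x_t|\le1$ with probability at least $\frac12$. Since $|\nabla f|\ge\frac14$ whenever $|x|\le1$,

$$\Psi_T\ge\frac1{c^4}\cdot\frac{c^3}{16}\cdot\frac1{32}=\frac1{512c}.\qquad∎$$
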